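# The Cost of Negation in Monadic Datalog on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monadic datalog on finite ordered labeled trees with the axes *firstchild*, *nextsibling* and *child*, and allow unary atoms to be negated. We show that (a) eliminating well-founded negation can require an exponential increase in size, whereas (b) stratified negation can be eliminated in polynomial time. The same threshold appears in the two-way modal μ-calculus on these trees. Its alternation-free fragment and monadic datalog translate into each other in polynomial time, and a single alternation makes it exponentially more succinct. This answers a question of Grohe and Schweikardt.

## 1 Introduction

On finite ordered trees, monadic datalog defines exactly the unary queries of monadic second-order logic [8]. Negation therefore adds no expressive power, but it may make queries shorter. It is also needed for static analysis. To decide containment in EXPTIME, Frochaux, Grohe and Schweikardt [3] translate a query into two nondeterministic tree automata of exponential size, one for its yes-instances and one for its no-instances. (With the *descendant*-axis, containment is 2EXPTIME-complete [4].) Grohe and Schweikardt [9] gave exponential translations between monadic datalog, stratified monadic datalog and the two-way modal μ-calculus. They left the exact relationship between the three languages open, including the cost of complementing a monadic datalog query.

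We determine this relationship for the axes *firstchild*, *nextsibling* and *child*. Monadic datalog, its extension by stratified negation of unary atoms, and the alternation-free μ-calculus are equally succinct up to polynomials. Our main result is that well-founded negation, and likewise one alternation of fixed points, gives an exponential gain. It follows that the translations of [3] have no converse: both automata may have $2^{\mathrm{poly}(n)}$ states although every program in normal form needs $2^{\Omega(n)}$ predicates.

The lower bound contrasts with one-way alternating automata on infinite words, where one alternation can be removed at quadratic cost [11]. It cannot be obtained from the communication complexity across a single edge, because the two automata yield a deterministic protocol of polynomial cost for each edge [1]. Göös, Kiefer and Yuan [6] meet a similar limit for unambiguous automata and suggest using more parties. We show that no protocol is cheap on all edges at once. The closest predecessor of our upper bounds is the polynomial complementation of two-way alternating automata on words by Geffert, Kapoutsis and Zakzok [5].

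Section 2 defines the languages, and Section 3 states the results. Complete proofs are in the appendix.

## 2 Trees, Monadic Datalog, and the μ-Calculus

**Ordered trees.** Trees are finite, ordered, unranked, and labeled from a finite alphabet $\Sigma$. We use the schema $\tau_{GK}^{\mathbf{child}}$ of [3]. Its binary predicates are $\mathbf{fc}$ (first child), $\mathbf{ns}$ (next sibling) and $\mathbf{child}$. Its unary predicates are $\mathbf{root}$, $\mathbf{leaf}$, $\mathbf{ls}$ (last child of its parent) and $\mathbf{label}_a$ for $a\in\Sigma$. The $\mathbf{fc}$- and $\mathbf{ns}$-edges of a tree $T$ form a binary tree $\mathit{bin}(T)$.

**Datalog with negation.** All intensional predicates are unary. Rule bodies may contain atoms and negated *unary* atoms. We use Van Gelder's description [13] of the well-founded semantics [14]. For a set $K$ of facts, let $\Gamma(K)$ be the least model of the program on $T$ when a negated intensional atom $\neg X(v)$ is read as "$X(v)\notin K$". Put $K_0=\emptyset$ and $K_{t+1}=\Gamma(K_t)$. The *true* facts are those in $\bigcup_t K_{2t}$. The program is *total* on $T$ if the sequence $(K_t)$ becomes constant.

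A unary query $Q=(\mathcal P,P)$ selects the nodes $v$ for which $P(v)$ is true. A Boolean query asks whether the root is selected. The size $\|Q\|$ is the number of symbols of $Q$, each name counting as one symbol.

**Stratified programs.** A program is *stratified* if its intensional predicates can be assigned to strata $1,2,\dots$ so that each body predicate has at most the stratum of the head, and a smaller one if it is negated. The true facts are then obtained by evaluating the strata in order. Negation-free programs are stratified.

**The μ-calculus.** The *moves* are $\mathbf{fc}$, $\mathbf{ns}$ and their converses $\mathbf{fc}^-$, $\mathbf{ns}^-$. Formulas are built from truth values, unary extensional predicates, their negations, and variables, using $\wedge$, $\vee$, $\langle d\rangle$ and $[d]$ for moves $d$, and $\mu X$ and $\nu X$. There are no simultaneous fixed points, and size is the number of symbols, without sharing. Closed formulas are negated by dualising them.

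Write $X\succ Y$ if $X$ occurs free in the subformula that binds $Y$, and take the transitive closure. The *alternation depth* is the greatest length of a $\succ$-chain that alternates between $\mu$- and $\nu$-variables. Formulas of depth at most 1 are *alternation-free*. They translate into stratified programs of linear size by the standard construction (cf. [7]). Each set of mutually recursive subformulas becomes a stratum, and greatest fixed points are computed through their complements.

## 3 Succinctness of Monadic Datalog on Trees

Our main result is the following lower bound.

**Theorem 1.** *Over a fixed alphabet, for every $n\ge3$ there are a Boolean monadic datalog query $Q_n$ with well-founded negation, a closed formula $\varphi_n$ of alternation depth 2, and a finite set $\mathcal R_n$ of trees such that:*

1. *$Q_n$ and $\varphi_n$ have size $O(n)$.*
2. *On every tree in $\mathcal R_n$, the program of $Q_n$ is total, and $Q_n$ answers yes iff $\varphi_n$ holds at the root.*
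3. *Every stratified Boolean query of schema $\tau_{GK}^{\mathbf{child}}$ that agrees with $Q_n$ on $\mathcal R_n$ has size $\Omega(2^{n/2})$.*

*Proof (sketch).* The trees consist of $2^n$ nested levels of *races*. A race has two lists of $2^n$ subtrees, and asks for the first position at which either list has a subtree of value 1. Computing a value reads one bit from each table at the bottom of that subtree. The races of the next level take place in the subtrees *after* this position, whose values were not needed.

An evaluation procedure faces the dilemma of linear search [2]. If it reads the two lists in step, it crosses the edge between them exponentially often. If it reads ahead in one list, an adversary ends the race earlier and continues inside a subtree that was read in vain. After $2^n$ levels, one table has been read $2^n$ times. A stratified program can be evaluated with polynomially many bits crossing each edge, so a small one can afford neither cost. The well-founded semantics reads ahead in its overestimates $K_{2t+1}$ and discards the unused facts, which frees the same predicates for the next level. ∎

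One exponential is the largest possible gap for closed formulas evaluated at the root. By [15], a formula of size $m$ has an equivalent nondeterministic tree automaton with $2^{\mathrm{poly}(m)}$ states, and such an automaton can be written as a negation-free program. Applied to $\varphi_n$ and $\neg\varphi_n$, this also gives the two automata mentioned in the introduction.

Our second result shows that Theorem 1 depends on recursion through negation.

**Theorem 2.** *Every stratified unary query $Q$ of schema $\tau_{GK}^{\mathbf{child}}$ can be rewritten, in time polynomial in $\|Q\|+|\Sigma|$, into a negation-free query that is equivalent on ordered trees.*

**Corollary 3.** *On ordered trees, negation-free queries of this schema can be complemented in polynomial time. Containment of two such queries reduces in polynomial time to emptiness of one.*

Programs define many predicates simultaneously. The usual way of turning them into a single formula, by Bekić's principle, is exponential. On ordered trees this can be avoided.

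**Theorem 4.** *Every negation-free unary query $Q$ of schema $\tau_{GK}^{\mathbf{child}}$ can be rewritten, in polynomial time, into an alternation-free formula of size $O(\|Q\|^3+|\Sigma|)$ that is equivalent on ordered trees.*

Together, the theorems answer the question of [9].

**Corollary 5.** *On ordered trees of schema $\tau_{GK}^{\mathbf{child}}$, monadic datalog, stratified monadic datalog and the alternation-free μ-calculus translate into one another in polynomial time. Formulas of alternation depth 2 are exponentially more succinct than all three.*

**Open Question.** The proof of Theorem 1 uses branching. Is there also an exponential gap at alternation depth 2 on words? The proof also does not cover stratified programs with the *descendant*-axis.

# APPENDIX

- Appendix A provides two tools used in the later proofs.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.
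- Appendix D proves Theorem 4.

## A Evaluating Programs and Sharing Subformulas

### A.1 Evaluation with few visits

Gottlob and Koch [8, Theorem 5.2] rewrite every negation-free program of our schema, in linear time, into an equivalent one whose rules have the forms
$$X(x)\leftarrow R(x,y),Y(y)\qquad X(x)\leftarrow R(y,x),Y(y)\qquad X(x)\leftarrow Y(x),Z(x)$$
with $R\in\{\mathbf{fc},\mathbf{ns}\}$. Their rewriting works rule by rule and treats the unary body atoms as arbitrary sets. We may therefore apply it to each stratum of a stratified program, regarding negated atoms as unary predicates. By adding copying rules, we also ensure that in the first two forms $Y$ is an unnegated predicate of the stratum of $X$. We call the result the *normal form*. It has $k=O(\|Q\|)$ intensional predicates and at most $k$ strata.

We evaluate it by moving a token through $\mathit{bin}(T)$. In this subsection, parents, children and subtrees refer to $\mathit{bin}(T)$. Each node $v$ stores a set $F(v)$ of intensional predicates and the last set received from each neighbour, all initially empty. It also stores a stratum number $i$ and the last message sent to each child. The token starts at the root with $i=1$. On each visit, $v$ does the following.

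1. It stores the incoming message. A message from the parent also sets $i$.
2. It closes $F(v)$ under the rules of stratum $i$, using the stored sets for its neighbours.
3. If some child has not yet been sent the current pair $(i,F(v))$, the token takes this pair to the first such child. Otherwise the token takes $F(v)$ to the parent. In the latter case the root instead increments $i$ and returns to step 2, or halts after the last stratum.

We call this procedure the *traversal*.

**Lemma 6.** *The traversal crosses each edge at most $2k$ times in each direction. When it halts, $F(v)$ is the set of intensional predicates true at $v$.*

*Proof.* The number $i+|F(v)|$ lies between 1 and $2k$, and it increases strictly between two messages from $v$ to the same child. Downward and upward crossings of an edge alternate. This proves the bound and termination.

Suppose that all strata below $i$ are correct when the root begins stratum $i$. Every fact then added is true. We claim that when $v$ sends the token up, or finishes the stratum as the root, all rule instances of stratum $i$ with head in the subtree of $v$ are satisfied.

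We use induction on the height of $v$. Its stored copies are current, so step 2 has dealt with heads at $v$. Each child last returned the token after receiving the current pair $(i,F(v))$, and nothing in that child's subtree has changed since. This proves the claim. Applied to the root, it shows that stratum $i$ is computed completely. ∎

### A.2 Sharing subformulas

A *listing* is a sequence of formulas $\theta_1,\dots,\theta_t$, its *lines*, with variables $U_1,\dots,U_{t-1}$ such that $U_j$ occurs only free and only after line $j$. Other free variables are allowed. The value of the listing is the value of $\theta_t$ when each $U_j$ in turn is given the value of $\theta_j$.

The classical way to store several relations in one is to add a tag, which increases the arity [12]. We use the parity of a node's depth instead.

**Lemma 7.** *On trees with at least two nodes, every listing is equivalent to a formula of size $O(\sum_j|\theta_j|)$. The construction takes polynomial time and introduces only least fixed points.*

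*Proof.* Let $\Diamond\psi$ abbreviate $\langle\mathbf{fc}^-\rangle\psi\vee\langle\mathbf{ns}^-\rangle\psi$. Then $D_0=\mu Z.(\mathbf{root}\vee\Diamond\Diamond Z)$ and $D_1=\Diamond D_0$ define even and odd depth in $\mathit{bin}(T)$. Obtain $\theta'_j$ from $\theta_j$ by replacing each $U_i$ with $(D_0\wedge U_i^0)\vee(D_1\wedge U_i^1)$.

Fix a parity $c$ and a move $d$. Put $\psi_t=\theta'_t$ and, for $j<t$,
$$\psi_j=\mu U_j^{1-c}.\Big((D_{1-c}\wedge\theta'_j)\vee\big(D_c\wedge\langle d\rangle\,\mu U_j^c.\big((D_c\wedge\theta'_j)\vee(D_{1-c}\wedge\langle d^-\rangle\psi_{j+1})\big)\big)\Big).$$
The variable $U_j^e$ is read only at nodes of parity $e$. At these nodes it equals $\theta'_j$ from the first iteration on, since $\theta'_j$ contains neither $U_j^0$ nor $U_j^1$. Moreover, $d$ is an injective partial function that changes parity. So at a node of parity $c$ where $d$ is defined, $\psi_j$ has the value of $\psi_{j+1}$ with $U_j$ set to the value of line $j$. By induction, $\psi_1$ has the value of the listing there.

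Every node has some move. Hence the disjunction of $D_c\wedge\langle d\rangle\mathit{true}\wedge\psi_1$ over the eight pairs $(c,d)$ is as required. The size bound holds because $\psi_j$ contains $\psi_{j+1}$ only once. ∎

## B The Exponential Lower Bound: Proof of Theorem 1

### B.1 Race trees

Let $N=2^n$ and $\Sigma=\{0,1,\mathit{race},l,r,\mathit{ent},\mathit{tab},\mathit{row}_0,\mathit{row}_1\}$. A node *carries the number* $s\in\{0,\dots,N-1\}$ if the subtree at its first child is a path of $n$ nodes spelling the binary digits $s_1\cdots s_n$, most significant first.

- A *table* is labeled $\mathit{tab}$ and has $N$ children, its rows. Row $h$, for $0\le h<N$, carries the number $h$, has no other children, and is labeled $\mathit{row}_0$ or $\mathit{row}_1$. This label gives *bit $h$* of the table.
- A *race of level $h$*, for $0\le h<N$, is labeled $\mathit{race}$ and carries the number $h$. It has two further children, its *hubs*, labeled $l$ and $r$ in this order.
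- Each hub has $N$ children labeled $\mathit{ent}$, the *entrants* of *rounds* $0,\dots,N-1$, in this order. An entrant has the level of its race.
- An entrant of level $h$ carries its round number and has two further children, its *parts*. These are races of level $h+1$ if $h<N-1$, and tables otherwise.

We identify these nodes with their subtrees where convenient. Let $\mathcal R_n$ be the set of races of level 0. Its members differ only in the contents of their tables.

For an entrant $e$ of level $h$, let $\mathit{val}(e)$ be the sum modulo 2 of bit $h$ of all tables below $e$. A race $u$ *ends* if one of its entrants has value 1. Let $\alpha(u)$ be the first round containing such an entrant, or $N-1$ if there is none. Entrants of rounds up to $\alpha(u)$ are *early*, and the others are *late*.

The root is *active*, and so is every race that is a part of a late entrant of an active race. Put $\mathit{out}(c)=0$ for tables $c$, and
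$$\mathit{out}(u)=[u\text{ ends}]\ \oplus\bigoplus_{c\text{ part of a late entrant of }u}\mathit{out}(c).\tag{1}$$
Thus $\mathit{out}(\text{root})$ is the parity of the number of active races that end. This is the function that $Q_n$ and $\varphi_n$ will compute.

### B.2 The query $Q_n$

Below, $1\le i\le n$, $b,c\in\{0,1\}$, $\sigma\in\{l,r\}$, and $\bar\sigma$ is the other side. We write $E_\sigma(u,x)$ for $\mathbf{child}(u,z),\mathbf{label}_\sigma(z),\mathbf{child}(z,x)$. A rule containing $E(u,x)$ stands for two rules, one with $E_l$ and one with $E_r$.

The first rules read digits, activate races, and send the level of an active race down its entrants as an address:
$$\begin{aligned}
B_{0,b}(x)&\leftarrow\mathbf{label}_b(x)\\
B_{i,b}(x)&\leftarrow\mathbf{fc}(x,y),B_{i-1,b}(y)\\
\mathit{Act}(u)&\leftarrow\mathbf{root}(u)\\
\mathit{Act}(u)&\leftarrow\mathbf{child}(x,u),\mathit{Late}(x),\mathbf{label}_{\mathit{race}}(u)\\
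\mathit{Addr}_{i,b}(x)&\leftarrow\mathit{Act}(u),E(u,x),B_{i,b}(u),\neg\mathit{Late}(x)\\
\mathit{Addr}_{i,b}(x)&\leftarrow\mathbf{child}(y,x),\mathit{Addr}_{i,b}(y)
\end{aligned}$$
The next rules look up the addressed bits and add them. Here $a\in\{\mathit{race},l,r,\mathit{ent}\}$.
$$\begin{aligned}
\mathit{Hit}_0(x)&\leftarrow\mathbf{label}_{\mathit{row}_b}(x)\\
\mathit{Hit}_i(x)&\leftarrow\mathit{Hit}_{i-1}(x),B_{i,b}(x),\mathit{Addr}_{i,b}(x)\\
\mathit{Val}_b(x)&\leftarrow\mathbf{child}(x,y),\mathbf{label}_{\mathit{row}_b}(y),\mathit{Hit}_n(y)\\
\mathit{Val}_0(x)&\leftarrow\mathbf{label}_b(x)\\
\mathit{Val}_b(x)&\leftarrow\mathbf{label}_a(x),\mathbf{fc}(x,y),\mathit{Sum}_b(y)\\
\mathit{Sum}_b(x)&\leftarrow\mathbf{ls}(x),\mathit{Val}_b(x)\\
\mathit{Sum}_{b\oplus c}(x)&\leftarrow\mathit{Val}_b(x),\mathbf{ns}(x,y),\mathit{Sum}_c(y)
\end{aligned}$$
In the last group, the two hubs determine $\alpha(u)$ digit by digit:
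$$\begin{aligned}
\mathit{Go}(x)&\leftarrow\mathbf{label}_\sigma(y),\mathbf{fc}(y,x)\\
\mathit{Go}(x)&\leftarrow\mathbf{ns}(y,x),\mathit{Go}(y),\mathit{Val}_0(y)\\
\mathit{Fit}^\sigma_0(x)&\leftarrow\mathit{Act}(u),E(u,x)\\
\mathit{Ok}^\sigma_{i,0}(u)&\leftarrow E_\sigma(u,x),\mathit{Go}(x),\mathit{Val}_1(x),\mathit{Fit}^\sigma_{i-1}(x),B_{i,0}(x)\\
\mathit{Ok}^\sigma_{i,1}(u)&\leftarrow E_{\bar\sigma}(u,x),\mathit{Go}(x),\mathit{Fit}^\sigma_{i-1}(x),B_{i,1}(x)\\
\mathit{Fit}^\sigma_i(x)&\leftarrow E(u,x),\mathit{Fit}^\sigma_{i-1}(x),B_{i,b}(x),\mathit{Ok}^\sigma_{i,b}(u)\\
\mathit{Late}(x)&\leftarrow\mathbf{ns}(y,x),\mathit{Fit}^\sigma_n(y)\\
\mathit{Late}(x)&\leftarrow\mathbf{ns}(y,x),\mathit{Late}(y)\\
\mathit{End}(u)&\leftarrow\mathit{Act}(u),E(u,x),\mathit{Val}_1(x)
\end{aligned}$$
These are $O(n)$ rules of bounded length.

Fix a tree in $\mathcal R_n$. For a set $C$ of nodes, let $M(C)$ be the least model of these rules when $\neg\mathit{Late}(x)$ is read as $x\notin C$. Let $\gamma(C)$ be the extension of $\mathit{Late}$ in $M(C)$. It consists of entrants, and $\gamma$ reverses inclusion.

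Addresses of different levels may collide below late entrants and produce wrong values there. The next lemma shows that this does no harm.

**Lemma 8.** *Let $u$ be a race.*

*(a) Suppose that $C$ contains all entrants above $u$. Then $M(C)$ has no $\mathit{Late}$-fact at or below an early entrant of $u$. If it contains $\mathit{Val}_b(e)$ for an early entrant $e$ of $u$, then $b=\mathit{val}(e)$.*

*(b) Suppose that $\mathit{Act}(u)\in M(C)$ and that $C$ contains no early entrant of $u$. Then $M(C)$ contains $\mathit{Val}_{\mathit{val}(e)}(e)$ for every early entrant $e$ of $u$, and $\mathit{Late}(e)$ for every late one.*

*Proof.* Let $h$ be the level of $u$ and let $\alpha=\alpha(u)$.

(a) Consider a stage of the iteration computing $M(C)$ that has no $\mathit{Late}$-fact at or below an early entrant of $u$. We show that its $\mathit{Val}$-facts at these entrants are correct, and that the next stage has no such $\mathit{Late}$-fact either.

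At this stage there is no $\mathit{Act}$-fact below an early entrant of $u$. So no $\mathit{Fit}$-fact holds strictly below such an entrant, and no $\mathit{Late}$-fact can arise there. No address originates there either. No address comes from above $u$, by the assumption on $C$. Thus $\mathit{Addr}_{i,b}$ holds below an early entrant only if $b=h_i$. Consequently $\mathit{Hit}_n$ holds there only at rows numbered $h$, and all $\mathit{Val}$-facts at early entrants of $u$ are correct.

It remains to show that $\mathit{Fit}^\sigma_n$ holds at an entrant of $u$ of round $s$ only if $s\ge\alpha$. Let $O$ be the set of rounds whose entrant in hub $\sigma$ satisfies $\mathit{Go}$ and $\mathit{Val}_1$. Let $A$ be the set of rounds whose entrant in hub $\bar\sigma$ satisfies $\mathit{Go}$. Call a word $w_1\cdots w_i$ *permitted* if $\mathit{Ok}^\sigma_{j,w_j}(u)$ holds for all $j\le i$. Then $s$ is permitted. A fact $\mathit{Ok}^\sigma_{i,0}(u)$ has a witness in $O$ whose first $i-1$ digits are permitted and whose next digit is 0. A fact $\mathit{Ok}^\sigma_{i,1}(u)$ has such a witness in $A$, with next digit 1.

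*Case 1: $u$ does not end, or hub $\sigma$ has value 1 in round $\alpha$.* Then $O\subseteq\{\alpha\}$. Hence $s_i=0$ implies $\alpha_i=0$, and so $s\ge\alpha$.

*Case 2: in round $\alpha$, hub $\sigma$ has value 0 and hub $\bar\sigma$ has value 1.* Then
$$a\le\alpha<o\qquad\text{for all }a\in A\text{ and all }o\in O.$$
By induction on $i$, at most one word of length $i$ is permitted. Indeed, witnesses $o$ and $a$ for both choices of digit $i$ would share their first $i-1$ digits, giving $o<a$. Now suppose that $s<\alpha$, and let $i$ be the first digit where they differ. Then $s_i=0$ and $\alpha_i=1$. The witness $o\in O$ for $\mathit{Ok}^\sigma_{i,0}(u)$ shares its first $i$ digits with $s$. So $o<\alpha$, a contradiction.

(b) Every node at or below an early entrant receives the address $h$, so the correct values are derived. Hence both entrants of round $\alpha$ satisfy $\mathit{Go}$. If $u$ does not end, it has no late entrants. Otherwise let $\sigma$ be a hub with value 1 in round $\alpha$. By induction on $i$, both entrants of that round satisfy $\mathit{Fit}^\sigma_i$: the fact $\mathit{Ok}^\sigma_{i,\alpha_i}(u)$ is supplied by the one in hub $\sigma$ if $\alpha_i=0$, and by the other if $\alpha_i=1$. All their later siblings then satisfy $\mathit{Late}$. ∎

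**Proposition 9.** *Let $C^*$ be the set of late entrants of active races. The sequence $C_0=\emptyset$, $C_{t+1}=\gamma(C_t)$ equals $C^*$ from $t=2N$ on. In $M(C^*)$, the predicate $\mathit{End}$ holds exactly at the active races that end.*

*Proof.* Apply Lemma 8 with $C=C^*$ to the active races, from the root downwards. Every entrant belongs to an active race or lies below an early entrant of one. We obtain $\gamma(C^*)=C^*$, and $\mathit{Act}$ holds exactly at the active races. An active race that ends has an early entrant of value 1, so it satisfies $\mathit{End}$ by (b). In one that does not end, all entrants are early and have value 0, so (a) excludes $\mathit{End}$.

Since $\gamma$ reverses inclusion, $C_{2h}\subseteq C^*$ for all $h$. Suppose that $C_{2h}$ contains all members of $C^*$ of level less than $h$, which is trivial for $h=0$. By (a), $C_{2h+1}$ contains no early entrant of an active race of level at most $h$. By (b), applied from the root downwards, $C_{2h+2}$ contains all late entrants of these races. Induction gives $C_{2N}=C^*$. ∎

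To obtain $Q_n$, add a constant number of rules that read $\mathit{End}$ and $\neg\mathit{End}$ and count the $\mathit{End}$-nodes modulo 2, bottom-up in $\mathit{bin}(T)$. They do not affect the earlier predicates. By Proposition 9, the program is total on $\mathcal R_n$ and computes $\mathit{out}(\text{root})$.

### B.3 The formula $\varphi_n$

Take the displayed rules of Section B.2. Replace $\neg\mathit{Late}$ by a variable $U$, and the occurrence of $\mathit{Late}$ in the rule for $\mathit{Act}$ by a variable $Y$. The predicates can now be defined successively in the order
$$B,\ \mathit{Act},\ \mathit{Addr},\ \mathit{Hit},\ (\mathit{Val},\mathit{Sum}),\ \mathit{Go},\ \mathit{Fit}_0,\ \mathit{Ok}_1,\ \mathit{Fit}_1,\ \dots,\ \mathit{Ok}_n,\ \mathit{Fit}_n,\ \mathit{Late},\ \mathit{End}.$$
At most four predicates are mutually recursive, and each has a bounded number of rules with tree-shaped bodies. The axis $\mathbf{child}$ and its converse are definable by least fixed points. So each predicate is defined from earlier ones by a formula of bounded size without $\nu$. This gives a listing of size $O(n)$.

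Given a formula $\theta$, prepend it as the line for $U$, stop at the line for $\mathit{Late}$, apply Lemma 7, and bind $Y$ by $\mu$. The result $g(\theta)$ has size $O(n+|\theta|)$. If $\theta$ defines the complement of $C$, then $g(\theta)$ defines $\gamma(C)$.

Let $\bar g(X)$ be the dual of $g(X)$, equivalent to $\neg g(\neg X)$. It defines the complement of $\gamma(X)$, contains only greatest fixed points, and has $X$ as its only free variable. Therefore
$$\lambda=\mu X.\,g(\bar g(X))$$
has size $O(n)$ and alternation depth 2. It defines the least fixed point of $\gamma\circ\gamma$, which is $C^*$.

The full listing, with $\neg\lambda$ and $\lambda$ prepended as the lines for $U$ and $Y$, gives a closed formula for $\mathit{End}$. Substitute it and its negation into a fixed alternation-free formula for counting modulo 2. Substituting closed formulas creates no new dependencies. The result $\varphi_n$ has size $O(n)$ and alternation depth 2.

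### B.4 An adversary

A *probing algorithm* is a deterministic decision tree for inputs from $\mathcal R_n$. Each *probe* names a table and an arbitrary function $\{0,1\}^N\to\{0,1\}$, and returns the value of this function on the table's contents. A *switch* at a race $u$ is a pair of probes that are consecutive among the probes below $u$ and lie below different hubs of $u$.

**Lemma 10.** *Every probing algorithm that computes $\mathit{out}(\text{root})$ has an input on which it probes some table at least $N$ times, or makes at least $N$ switches at some race.*

*Proof.* The adversary keeps a nonempty set $A_\ell\subseteq\{0,1\}^N$ for each table $\ell$, initially the full set. All inputs in the product $\prod_\ell A_\ell$ will be consistent with its answers.

To *freeze* a subtree means to shrink the sets of all its tables to singletons. Everything inside that subtree is then called frozen. A part of an entrant of level $h$ is *exhausted* if bit $h$ is constant on $A_\ell$ for each of its tables $\ell$. Entrants start *undecided* and may become *decided*. We maintain this invariant:

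> Every decided entrant has constant value on the product. If an entrant is neither decided nor frozen, then neither of its parts is exhausted.

A part that is not exhausted can be frozen so as to contribute either value to its entrant.

*Answering a probe to $\ell$.* The adversary gives an answer that holds for at least half of $A_\ell$, and restricts $A_\ell$ accordingly. If $\ell$ is frozen, nothing changes. Otherwise it examines the entrants $e$ above $\ell$, from the bottom upwards. If $e$ is undecided and its part containing $\ell$ is now exhausted, it does two things.

1. It freezes the other part of $e$ so that $\mathit{val}(e)=0$. We say that $e$ is decided *regularly*.
2. It freezes every undecided entrant $e'$ of an earlier round of the same race so that $\mathit{val}(e')=1$. We say that $e'$ is decided *by force*.

Before $e$ is examined, all changes caused by this probe lie in the part of $e$ containing $\ell$. The other part of $e$ and the other entrants of its race are untouched, so both steps are possible by the invariant. Any entrant containing a changed table is above $\ell$ or has become frozen. Hence the invariant is restored.

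Two observations follow from the construction. A regular decision happens only on a probe below the entrant concerned. Also, the part whose exhaustion caused that decision stays unfrozen as long as the entrant's race does.

*When the algorithm halts*, $\mathit{out}(\text{root})$ is constant on the product. Assume that every race has seen fewer than $N$ switches.

*Claim. If a race $u$ is unfrozen and $\mathit{out}(u)$ is constant, then some entrant of $u$ has an exhausted, unfrozen part $c$ such that $\mathit{out}(c)$ is constant.*

Suppose first that no entrant of $u$ was decided by force. Then all decided entrants have value 0, and the undecided ones can take either value independently. Giving all of them value 0 yields $\mathit{out}(u)=0$. If an entrant of the last round were undecided, giving it alone value 1 would yield $\mathit{out}(u)=1$. So both entrants of the last round are decided.

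Since no decision was forced, each entrant was decided only after all entrants of earlier rounds. Thus all $2N$ entrants were decided regularly, round by round. A switch lies between the two decisions of each round. This gives $N$ switches at $u$, contrary to our assumption.

So some $e'$ was decided by force when an entrant $e$ of a later round was decided regularly. Let $c$ be the part whose exhaustion caused the decision of $e$. It is unfrozen. Throughout the product we have $\mathit{val}(e')=1$. Hence $u$ ends, $e$ is late, and $\alpha(u)$ does not depend on the tables below $e$. By (1), $\mathit{out}(u)$ is the sum modulo 2 of $\mathit{out}(c)$ and a function of the tables outside $c$. As the inputs form a product, $\mathit{out}(c)$ is constant. This proves the claim.

Apply the claim $N$ times, starting at the root. We reach an unfrozen table $\ell$ that lies in an exhausted part at every level. All $N$ bits are constant on $A_\ell$, so $|A_\ell|=1$. This set was changed only by probes to $\ell$, each of which kept at least half of it. Hence $\ell$ was probed at least $N$ times. ∎

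### B.5 Finishing the proof

Sections B.2 and B.3 establish items 1 and 2 of Theorem 1. For item 3, take a stratified query $Q$ that agrees with $Q_n$ on $\mathcal R_n$, and let its normal form have $k$ intensional predicates.

The rows of a table, together with their number paths, form a subtree of $\mathit{bin}(T)$ attached by one edge. Outside these subtrees, all members of $\mathcal R_n$ are identical. A probing algorithm can therefore simulate the traversal there without probes. When the token enters such a subtree, the set it brings back depends only on the table's contents and on the messages sent across that edge so far. This set can be obtained with $k$ probes.

By Lemma 6, each table is probed at most $2k^2$ times. Every switch at a race requires the token to cross the $\mathbf{ns}$-edge between its hubs, so there are at most $4k$ switches per race. Lemma 10 gives $\max(2k^2,4k)\ge2^n$. For $n\ge3$ this implies
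$$k\ge2^{(n-1)/2}.$$
Since $k=O(\|Q\|)$, Theorem 1 follows. ∎

## C Eliminating Stratified Negation: Proof of Theorem 2

The traversal is a machine with boundedly many visits per node, in the sense of Hennie [10]. We let a negation-free program record its entire history.

By Lemma 6, each node has at most $6k$ visits. Extend the memory of a node by counters for the messages sent in each direction $d\in\{\mathbf{fc},\mathbf{ns},\mathit{up}\}$. The *type* of a node consists of its label and the set of moves defined at it. Each type is definable without negation: $\mathbf{leaf}$ expresses that there is no first child, and $\mathbf{ls}$ or $\mathbf{root}$ that there is no next sibling.

One visit is computed by a Boolean circuit of fan-in at most two, constructible in time polynomial in $\|Q\|+|\Sigma|$. Its inputs are the type, the old memory, and the bits $\mathit{in}_i$ of the incoming message. Its outputs are the new memory, the bits $\mathit{msg}_i$ of the outgoing message, and gates $o_{d,j}$. The gate $o_{d,j}$ is 1 iff the visit ends with the node's $j$-th message in direction $d$. Messages are padded to a common length.

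For $s\le6k$, gates $g$, and $b\in\{0,1\}$, we use predicates with the following intended meanings.

- $\mathit{Visit}_s(x)$: node $x$ has an $s$-th visit.
- $G_{s,g,b}(x)$: it has an $s$-th visit, and gate $g$ has value $b$ during that visit.
- $\mathit{Sent}_{d,j,i,b}(x)$: it sends a $j$-th message in direction $d$, and bit $i$ of that message is $b$.

Visits and outgoing messages are recorded by
$$\mathit{Visit}_s(x)\leftarrow G_{s,\mathit{in}_1,b}(x),\qquad \mathit{Sent}_{d,j,i,b}(x)\leftarrow G_{s,o_{d,j},1}(x),G_{s,\mathit{msg}_i,b}(x).$$
After leaving a node, the token can return only through the same edge. This determines the incoming messages. For $d\in\{\mathbf{fc},\mathbf{ns}\}$ we add
$$\begin{aligned}
G_{1,\mathit{in}_i,b}(x)&\leftarrow d(y,x),\mathit{Sent}_{d,1,i,b}(y)\\
G_{s+1,\mathit{in}_i,b}(x)&\leftarrow G_{s,o_{d,j},1}(x),d(x,y),\mathit{Sent}_{\mathit{up},j,i,b}(y)\\
G_{s+1,\mathit{in}_i,b}(x)&\leftarrow G_{s,o_{\mathit{up},j},1}(x),d(y,x),\mathit{Sent}_{d,j+1,i,b}(y).
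\end{aligned}$$
Rules with body $\mathbf{root}(x)$ supply a fixed start message. Rules guarded by $\mathit{Visit}_s(x)$ supply the type and the old memory. The latter is the initial memory if $s=1$, and is copied from the outputs of visit $s-1$ otherwise. For each $s$ and each internal gate, we add one rule per line of the gate's truth table.

All these rules are negation-free, and there are polynomially many. The intended interpretation satisfies them, so every derived fact is correct. Conversely, every intended fact is derived, by induction on the time of the visit and, within a visit, on the depth of the gate.

Finally, select $x$ if the new memory of one of its visits has the query predicate of $Q$ in $F(x)$. The sets $F(x)$ only grow, so by Lemma 6 this query is equivalent to $Q$. ∎

## D Avoiding Simultaneous Fixed Points: Proof of Theorem 4

Let the program be in normal form, with intensional predicates $P_1,\dots,P_k$. Let $\mathcal T$ be its immediate consequence operator on sets of intensional facts, including the old facts, and let $M$ be its least fixed point. One-node trees are recognised by $\mathbf{root}\wedge\mathbf{leaf}$ and handled by a disjunction of labels. We may thus assume that Lemma 7 applies.

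We store the facts about a sparse set of nodes in a single variable. All other facts are recomputed by a bounded number of applications of $\mathcal T$.

We use regular path expressions $\pi$ built from moves and tests. For a fixed $\pi$, the usual translation expresses $\langle\pi\rangle U$ and its converse $\langle\pi^-\rangle U$ by formulas of bounded size with only least fixed points. The successor in the preorder of $\mathit{bin}(T)$ is
$$\mathit{next}=\mathbf{fc}\ \cup\ \big(\mathbf{leaf}?;(\mathbf{ls}?;(\mathbf{ns}^-)^*;\mathbf{fc}^-)^*;\mathbf{ns}\big).$$

*Step 1: A sparse separator.* Number the nodes $1,2,\dots$ in preorder, and *mark* the multiples of $2k$. They are defined by
$$\mathit{mark}=\mu Z.\langle\mathit{next}^-\rangle^{2k-1}(\mathbf{root}\vee\langle\mathit{next}^-\rangle Z).$$
By Lemma 7, this formula and its negation can be written in size $O(k)$. A node is a *fork* if both of its subtrees in $\mathit{bin}(T)$ contain a marked node. Forks are definable from $\mathit{mark}$ in bounded size. Let $S$ consist of the marked nodes and the forks.

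Consider a component of $\mathit{bin}(T)-S$. At most one node of $S$ has its parent in this component. Otherwise the lowest common ancestor of two such nodes would be a fork inside the component, because the subtree at each node of $S$ contains a marked node. So the component is a subtree with at most one subtree removed. It consists of at most two preorder intervals without marked nodes, and hence has fewer than $4k$ nodes.

*Step 2: Storage.* The expression
$$\mathit{jump}=\mathit{fork}?;\mathbf{ns};(\neg\mathit{mark}?;\mathit{next})^*;\mathit{mark}?$$
maps a fork to the first marked node in its right subtree. It is injective, because the fork is the lowest common ancestor of this node and the preceding marked node. For $1\le i\le k$, put
$$\mathit{store}_i=\big(\mathit{mark}?;(\mathit{next}^-)^{i-1}\big)\ \cup\ \big(\mathit{jump};(\mathit{next}^-)^{k+i-1}\big).$$
Exactly the nodes of $S$ have $\mathit{store}_i$-successors. The blocks of $2k$ consecutive nodes ending at marked nodes are disjoint. So each node is a $\mathit{store}_i$-successor of $x$ for at most one pair $(i,x)$.

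For a set $C$ of facts, let $\mathit{Pack}(C)$ contain the $\mathit{store}_i$-successors of $x$ for all $P_i(x)\in C$. For a set $W$ of nodes, let $\mathit{Unpack}(W)$ contain the facts $P_i(x)$ such that $x$ has a $\mathit{store}_i$-successor in $W$. Then $\mathit{Unpack}(\mathit{Pack}(C))=C|_S$, the restriction of $C$ to $S$.

*Step 3: One fixed point.* Let $R=4k^2+1$. Let $W^*$ be the least fixed point of the monotone map
$$W\mapsto\mathit{Pack}\big(\mathcal T^R(\mathit{Unpack}(W))\big),$$
and put $C=\mathcal T^R(\mathit{Unpack}(W^*))$. We claim that $C=M$.

The map sends $\mathit{Pack}(M)$ to a subset of itself. Hence $W^*\subseteq\mathit{Pack}(M)$ and $C\subseteq M$.

Conversely, $W^*=\mathit{Pack}(C)$ gives $\mathit{Unpack}(W^*)=C|_S$. So the $R$ applications of $\mathcal T$ that produce $C$ add no facts on $S$. Rules connect only adjacent nodes, so the components of $\mathit{bin}(T)-S$ evolve independently during these steps. A component that is unchanged in one step is unchanged in all remaining steps. Each has fewer than $4k^2$ possible facts, so the last step changes nothing. Thus $C$ is a fixed point of $\mathcal T$, and $M\subseteq C$.

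Both $\mathit{Pack}$ and $\mathit{Unpack}$ have listings of size $O(k^2)$, and $\mathcal T^R$ has one of size $O(R\|Q\|)$. Apply Lemma 7 and bind $W$ by $\mu$ to define $W^*$. Use this formula as the first line of a second listing, which computes the query predicate in $C$, and apply Lemma 7 again.

The result has size $O(\|Q\|^3)$ and is constructed in polynomial time. Greatest fixed points occur only in copies of the closed formula $\neg\mathit{mark}$, which contains no least fixed point. The result is therefore alternation-free. ∎
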